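# Learning Opinions in Independent Cascade Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees the states of a few random nodes after a cascade and must infer the states of the others. We show that in every independent cascade network, if this can be done with polynomially many samples by a learner who is told which edges were live, then it can be done with polynomially many samples, and in polynomial time, by a learner who is not. The seeds may be chosen with knowledge of the live edges. No stability condition or bound on the width of the network is assumed, and the number of samples does not depend on the number of nodes. Polynomial learnability is characterized by the expected width of a random sample of nodes.

## 1. Introduction

Imagine that a rumor has spread through a social network, and that we would like to know who has heard it. We can question a few random users. We also know how likely each user is to pass news to each neighbor. We do not know which of these transmissions were possible on this particular occasion.

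With that last piece of information, the task would be a classical learning problem. Without it, the hypothesis class is itself random and hidden. Conitzer, Panigrahi & Zhang (2020), who introduced the problem, showed that this can be fatal. A uniformly random directed path is easy to learn once it is revealed, but otherwise requires inspecting a constant fraction of the nodes. They then gave an algorithm that uses $\widetilde O(d/\varepsilon)$ samples, where $d$ is the expected width of the graph, provided that the network is *stable*. Stability means that two independent cascades from the same seeds nearly coincide.

Both requirements are restrictive. A network is unstable as soon as some cascade has a fair chance of taking off and a fair chance of dying out. Its width is large as soon as many nodes are cut off, even if they are a vanishing fraction of the population. This leaves two questions:

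- Which random networks can be learned from few samples?
- How much does the learner lose, in samples and in time, by not seeing the realized graph?

We answer both, up to polynomial factors, for the independent cascade model.

### 1.1. Our Results

Call a learner *informed* if it is given the realized graph, and *uninformed* otherwise. Its *risk* is its expected error rate. Let $\omega(j)$ be the expected fraction of $j$ random nodes that belong to a largest pairwise unreachable subset of them, maximized over population distributions.

**Theorem 1.1 (Main Result).** *Consider any family of independent cascade networks, each with a parameter $d\ge1$. Let the population distribution be arbitrary, and allow the seeds to depend on the realized graph. The following are equivalent.*

1. *Some informed learner, with unlimited computation, achieves risk $\varepsilon$ from $\mathrm{poly}(d,1/\varepsilon)$ samples.*
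2. *There is a constant $a>0$ such that $\omega(j)\le \mathrm{poly}(d)\,j^{-a}$ for all $j$.*
3. *Algorithm 1, which is uninformed and runs in polynomial time, achieves risk $\varepsilon$ from $\mathrm{poly}(d,1/\varepsilon)$ samples.*

The implication from 2 to 3 also holds for each population distribution separately (Theorem 4.2). It covers seeds fixed in advance as a special case. It rests on a structure theorem for directed percolation (Theorem 4.1): when samples have small width, the population splits into polynomially many *deterministic* communities that cascades rarely divide.

For an example, join a hub to $n$ leaves. Edges into the hub are always live, and each edge out of it fails with probability $n^{-1/2}$. Add a separate two-way path on $n$ nodes whose forward edges fail with probability $1/n$. This network is unstable and has expected width $\Theta(\sqrt n)$, yet $\omega(j)\le 3j^{-1/2}$.

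The exponent in our sample bound is large, and we do not compute it. Some loss is unavoidable: the uninformed learner can need more samples by a factor of $2^{\Omega(\sqrt{\log(1/\varepsilon)})}$ (Proposition 4.1).

### 1.2. Related Work

The closest work is that of Conitzer et al. (2020), later extended to nodes with individual features (Conitzer et al., 2022). The independent cascade model was analyzed by Kempe et al. (2003). A separate literature learns the network or its influence function from many cascades (Netrapalli & Sanghavi, 2012; Narasimhan et al., 2015). Recovering one outbreak from pooled tests is studied by Nikpey et al. (2024) and Mishra et al. (2026).

Kleinberg (2003) and Anand et al. (2025) give VC bounds for connectivity in a known graph after a bounded number of failures. In our setting the number of failed edges is unbounded.

Our proofs borrow several techniques. Exchanging two independent configurations along an exploration was developed by Gladkov & Zimin (2024) and Gladkov (2024). Lemma 5.1 amounts to two steps of the resampling chain of van den Berg et al. (2006). Our use of a variance bound along an exploration is in the spirit of O'Donnell & Servedio (2007). The features used by our algorithm are the reverse reachable sets of Borgs et al. (2014).

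## 2. Preliminaries

### 2.1. Independent Cascade Networks

An *independent cascade (IC) network* $\mathcal G$ on a finite set $V$ is a random directed graph $G$ in which each edge $e$ is live independently with probability $p_e\in[0,1]$.

Write $u\to v$ if $G$ has a path, possibly empty, from $u$ to $v$. Let $R_G(S)$ be the set of nodes reachable from $S$, and $B_G(T)$ the set of nodes that reach $T$. We drop the subscript when the graph is clear. The subgraph induced on $U$ is $G[U]$. A *component* always means a strongly connected component.

For $X\subseteq V$, let $\operatorname{wid}_G(X)$ be the largest size of a subset of $X$ in which no node reaches another. Paths may use nodes outside $X$. The parameter of Conitzer et al. (2020) is $\mathbb E\operatorname{wid}_G(V)$.

**Definition 2.1 (Width Profile).** For a distribution $\mathcal D$ on $V$ and independent $x_1,\dots,x_j\sim\mathcal D$, let
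$$\omega_{\mathcal D}(j)=\frac1j\,\mathbb E\operatorname{wid}_G(\{x_1,\dots,x_j\}),\qquad \omega(j)=\sup_{\mathcal D}\omega_{\mathcal D}(j).$$

We use Dilworth's theorem (1950), which says that $X$ can be partitioned into $\operatorname{wid}_G(X)$ chains of the relation $\to$.

### 2.2. The Learning Problem

An adversary fixes a population distribution $\mathcal D$, and nature draws $G^*\sim\mathcal G$. The adversary then chooses seeds $S_0$, possibly at random and with knowledge of $G^*$. The active set is $S_\infty=R_{G^*}(S_0)$.

The learner receives $m$ independent nodes from $\mathcal D$, labeled by membership in $S_\infty$, and may draw independent graphs from $\mathcal G$. It outputs a set $\hat S$, and its risk is $\mathbb E\,\mathcal D(\hat S\triangle S_\infty)$. By Markov's inequality, risk $\varepsilon\delta$ gives error at most $\varepsilon$ with probability at least $1-\delta$.

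### 2.3. Exploring a Random Graph

Suppose edges of $G$ are revealed one at a time, each chosen using earlier answers and independent randomness. Given what has been revealed, the other edges are *fresh*: they are independent and have their original probabilities. In particular, the conditional law of $G$ is again an IC network. We use two consequences.

**Residual sets.** Explore backward from $T$, revealing the edges with head in $B(T)$. Then explore forward from a set $S$, which may depend on $B(T)$, revealing the edges with tail in $R(S)$. Call $U=V\setminus(B(T)\cup R(S))$ a *residual set*. The graph $G[U]$ is fresh, and every path between two nodes of $U$ stays in $U$. Hence, for an independent $G'\sim\mathcal G$ and a fixed set $X$,
$$\Pr[\operatorname{wid}_{G'[U]}(X\cap U)>x]\le\Pr[\operatorname{wid}_G(X)>x].\tag{1}$$

**Hybrids.** Let $\tilde G,G\sim\mathcal G$ be independent, and put $W=V\setminus B_{\tilde G}(T)$. The *hybrid at $T$* takes the edges with head outside $W$ from $\tilde G$ and all other edges from $G$. It has law $\mathcal G$. In the hybrid, $B(T)=V\setminus W$, no live edge leaves $W$, and the graph induced on $W$ is $G[W]$.

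## 3. Warmup: Informed Learners

We first show that a small width profile is necessary even for an informed learner.

**Proposition 3.1.** *If an informed learner has risk at most $\varepsilon$ with $m\ge1$ samples against every adversary, then $\omega(j)\le4\varepsilon+2m/j$ for all $j$.*

*Proof.* Fix a nonempty set $X$ of at most $j$ nodes, and let $\mathcal D$ be uniform on $X$. Given $G^*$, choose a largest pairwise unreachable set $I\subseteq X$. Start from $R(I)$, and for each $x\in I$ remove the component of $x$ independently with probability $1/2$. No live edge leaves the resulting set, so the adversary can make it the active set.

Fewer than $2m$ components have mass above $1/(2m)$. Every other component is missed by the sample with probability at least $1/2$. If the component of $x\in I$ is missed, the learner errs on $x$ with probability $1/2$. Thus $\varepsilon\ge(\mathbb E\operatorname{wid}(X)-2m)/(4j)$. Averaging over $X$ proves the claim. □

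Conversely, a small profile implies that most nodes of any set have many relatives in that set.

**Lemma 3.1.** *Let $0<\beta\le1/2$, and suppose $\omega_{\mathcal D}(j)\le(d/j)^a$ for $j=\lfloor1/(2\beta)\rfloor$. For any random set $Y$, which may depend on $G$,*
$$\mathbb E\,\mathcal D\{u\in Y:\mathcal D(R(u)\cap Y)<\beta\}\le2(4d\beta)^a.$$
*The same holds with $B$ in place of $R$.*

*Proof.* Let $Y'$ be the set in question, and draw $j$ nodes from $\mathcal D$. Keep a draw $x$ if $x\in Y'$ and no other draw lies in $R(x)\cap Y$. The kept draws are pairwise unreachable. Given $G$ and $Y$, their expected number is at least $j\mathcal D(Y')(1-j\beta)\ge j\mathcal D(Y')/2$. So $\mathbb E\mathcal D(Y')\le2\omega_{\mathcal D}(j)$, and $j\ge1/(4\beta)$. The proof for $B$ is symmetric. □

## 4. The General Case: Uninformed Learners

### 4.1. Obstacles

The random path from the introduction shows that Theorem 1.1 fails for dependent edges. Even with independent edges, hiding the graph can cost more than any power of $\log(1/\varepsilon)$.

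**Proposition 4.1.** *There are arbitrarily small $\varepsilon$ and corresponding IC networks on which an informed learner achieves risk $\varepsilon$ with $O(1/\varepsilon)$ samples, while every uninformed learner needs $2^{\Omega(\sqrt{\log(1/\varepsilon)})}/\varepsilon$ samples, even for a single known seed.*

*Proof.* Fix $k$ and let $\lambda_i=4^{-i-1}$. We build gadgets with a left and a right terminal. Every forward edge has a reverse edge that is always live. A gadget is *blocked* if, within it, the left terminal does not reach the right one. An unblocked gadget is strongly connected.

The level-$k$ gadget is a path through one middle node, whose two forward edges each fail with probability $\lambda_k/2$. Let $q_i$ be the probability that a level-$i$ gadget is blocked. For $i<k$, a *link* consists of two level-$(i+1)$ gadgets in parallel, and the level-$i$ gadget consists of $\lceil\lambda_i/q_{i+1}^2\rceil$ links in series. By induction, $\lambda_i/2\le q_i\le2\lambda_i$. The network is the level-$0$ gadget. It has $N=2^{\Theta(k^2)}$ middle nodes.

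Given that a level-$i$ gadget is blocked, let $b_i$ be its expected number of blocked links, and $c_i$ its expected number of components containing neither terminal. Then
$$b_i\le1+2\lambda_i,\qquad c_i=b_i-1+2b_ic_{i+1},\qquad c_k\le\lambda_k.$$
Hence $c_0=O(\sum_i2^i\lambda_i)=O(1)$. An informed learner that copies labels within components therefore has risk $O(1/m)$.

Now seed the left terminal of the network, and let $\mathcal D$ be uniform on the middle nodes. Tell the learner which level-$k$ gadgets are blocked. This determines the states of all terminals.

With probability $q_0\ge1/8$ the network is blocked. In that case, by induction on the level, at least $2^k$ level-$k$ gadgets have an active left terminal and an inactive right terminal. Their middle nodes are active independently, with probabilities in $[1/3,1/2]$. With at most $N/2$ samples, each is missed with probability at least $1/2$, so the risk is at least $2^k/(48N)$. Take $\varepsilon=2^k/(50N)$. □

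### 4.2. Deterministic Communities

For a graph $G$, let $g_G(u,v)=\mathcal D(R(v)\setminus R(u))$. With $t\sim\mathcal D$ independent of $G$, define
$$\rho(u,v)=\mathbb E\,g_G(u,v)=\Pr[v\to t,\ u\not\to t],\qquad \operatorname{dist}(u,v)=\rho(u,v)+\rho(v,u).$$
Then $\operatorname{dist}$ is a pseudometric that does not depend on the realized graph.

**Theorem 4.1 (Structure Theorem).** *For every $a\in(0,1]$ there is $C\ge1$ with the following property. Let $\mathcal G$ be an IC network, $d\ge1$ and $0<\gamma\le1/2$. If $\omega_{\mathcal D}(j)\le(d/j)^a$ for all $j\le(d/\gamma)^C$, then*
$$\mathcal D\big\{u:\ \mathcal D\{v:\operatorname{dist}(u,v)\le\gamma\}<(\gamma/d)^C\big\}\le\gamma.$$

The hypothesis says that each realization separately is simple. The conclusion says that one clustering serves for most realizations. We prove the theorem in Section 5.

### 4.3. An Efficient Algorithm

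---
**Algorithm 1** Voting within communities

**Input:** $m$ labeled nodes, and sample access to $\mathcal G$.

1. Let $r=\lfloor\sqrt m/2\rfloor$. Call the first $r$ sample nodes *targets* $t_1,\dots,t_r$, the next $r$ *centers*, and the rest *voters*.
2. Draw independent graphs $G_1,\dots,G_r\sim\mathcal G$. Give each node $v$ the vector $(\mathbb I[v\in B_{G_l}(t_l)])_{l\le r}$.
3. Assign each node to the first center whose vector is nearest in Hamming distance. This partitions $V$ into cells.
4. Label each cell by the majority label of its voters. Treat ties and cells without voters arbitrarily.
---

The algorithm runs in time $\mathrm{poly}(|V|,m)$ and does not need to know $d$ or $a$.

**Theorem 4.2.** *For every $a\in(0,1]$ there is $C$ with the following property. Let $\mathcal G$ be an IC network, $d\ge1$ and $0<\varepsilon<1$. Suppose $\omega_{\mathcal D}(j)\le(d/j)^a$ for all $j\le(2d/\varepsilon)^C$. Then with $m\ge(2d/\varepsilon)^C$ samples, Algorithm 1 has risk at most $\varepsilon$, however the seeds are chosen.*

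*Proof.* Define $\beta$ by $(4d\beta)^a=\varepsilon/24$, and let $\gamma=\varepsilon\beta/72$. Let $C_0$ be the constant of Theorem 4.1. Choose $C$ large enough that Theorem 4.1 and Lemma 3.1 apply and $r\ge\gamma^{-3}(d/\gamma)^{C_0}$.

Let $x\sim\mathcal D$. By Theorem 4.1, some center is within distance $\gamma$ of $x$ except with probability $\gamma+e^{-1/\gamma}\le2\gamma$. Normalized Hamming distance is an average of $r$ independent indicators with mean $\operatorname{dist}$. By Hoeffding's inequality, it estimates the distances from $x$ to all centers within $\gamma$, except with probability $2re^{-2r\gamma^2}\le\gamma$. So the expected distance from $x$ to its center is at most $6\gamma$.

Draw $x'$ from $\mathcal D$ conditioned on the cell of $x$. Then $x'\sim\mathcal D$ and $\mathbb E\operatorname{dist}(x,x')\le12\gamma$. Moreover, $(x,x')$ is independent of $(G^*,S_\infty)$.

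Suppose the two nodes have different labels, and call the active one $u$ and the inactive one $v$. Since $R(u)\subseteq S_\infty$, either $g_{G^*}(u,v)\ge\beta$ or $\mathcal D(R(v)\setminus S_\infty)<\beta$. Markov's inequality and Lemma 3.1, with $Y=V\setminus S_\infty$, give
$$\Pr[x,x'\text{ have different labels}]\le12\gamma/\beta+4(4d\beta)^a=\varepsilon/3.$$

There are at most $r$ cells and at least $r^2$ voters, so the cell of $x$ has no voter with probability at most $1/r\le\gamma$. Otherwise, a uniformly chosen voter in the cell is distributed as $x'$. The majority errs at most twice as often as that voter. The risk is thus at most $\gamma+2\varepsilon/3\le\varepsilon$. □

*Proof of Theorem 1.1.* Suppose an informed learner needs at most $d'/\varepsilon^p$ samples, with $d'=\mathrm{poly}(d)$. For $j>d'$, apply Proposition 3.1 with $\varepsilon=(d'/j)^{1/(p+1)}$ to get $\omega(j)\le6(d'/j)^{1/(p+1)}$. For smaller $j$ this bound is trivial. So 1 implies 2. Theorem 4.2 shows that 2 implies 3, and 3 clearly implies 1. □

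Reversing all edges and complementing all labels preserves both the problem and the profile. The vectors in Algorithm 1 may therefore instead record participation in $r$ independent cascades, each started at a node drawn from $\mathcal D$. A learner with such records needs no description of the network.

## 5. Proof of the Structure Theorem

Throughout, $s,t\sim\mathcal D$ are independent of everything else unless stated otherwise. Let
$$F(G)=\Pr_{s,t}[s\to t]\in[0,1].$$

The plan is to explore $G$ in stages. Whenever a stage has a fair chance of connecting two nodes that are far apart, the conditional expectation of $F$ moves. A bounded martingale cannot do this often. If the theorem failed, we could arrange too many such stages.

### 5.1. Two Coupling Lemmas

The first lemma produces a sample in which $s\not\to t$ by deleting edges from an unconditioned sample. The separating set $W$ is independent of that unconditioned sample.

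**Lemma 5.1.** *Fix nodes $s,t$. Let $\tilde G,G\sim\mathcal G$ be independent, and let $W=V\setminus B_{\tilde G}(t)$. When $s\in W$, put $A=R_{G[W]}(s)$, and obtain $H$ from $G$ by deleting the edges from $A$ to $V\setminus W$. Then $R_H(s)=A$, and for every set $\mathcal E$ of graphs,*
$$\Pr[s\in W,\ H\in\mathcal E]=\Pr[s\not\to t\text{ in }G,\ G\in\mathcal E].$$

*Proof.* The event $s\in W$ says that $s\not\to t$ in the hybrid at $\{t\}$. On this event the hybrid has $R(s)=A$, and it agrees with $H$ on all edges with tail in $A$. So the forward exploration from $s$ in $H$ has the required law. Given $\tilde G$ and the edges of $G$ with tail in $A$, the remaining edges of $H$ are fresh, as they are after a forward exploration of a sample from $\mathcal G$. □

To control nodes with few relatives, define
$$\alpha_\beta(u)=\Pr[u\not\to t,\ \mathcal D(B(u)\setminus B(t))<\beta]+\Pr[s\not\to u,\ \mathcal D(R(u)\setminus R(s))<\beta].$$

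Apply Lemma 5.1 with random $s,t$, and fix $u$. If $u\in W$, the nodes $s\in W$ for which $u\in A$ form exactly the set $B(u)\setminus B(t)$ of the hybrid. Hence, for every $[0,1]$-valued function $\xi$ of $(G,\tilde G,t)$,
$$\mathbb E[\xi;\ s\in W,\ u\in A]\ge\beta\big(\mathbb E[\xi;\ u\in W]-\alpha_\beta(u)\big).\tag{2}$$

**Lemma 5.2.** *Let $u\in U\subseteq V$ and $L\subseteq U\setminus\{u\}$, with $\rho(u,v)\ge\theta$ for all $v\in L$. Let $X$ count the nodes of $L$ that $u$ reaches in $G[U]$. Then*
$$\operatorname{Cov}(F,\mathbb I[X\ge1])\ge\beta\big(\theta\Pr[X=1]-\alpha_\beta(u)\big).$$

*Proof.* Write $I=\mathbb I[X\ge1]$. Since $W$ is independent of $G$, Lemma 5.1 gives
$$\operatorname{Cov}(F,I)=\Pr[s\not\to t]\,\mathbb EI-\mathbb E[I;\ s\not\to t]=\mathbb E[I(G)-I(H);\ s\in W].$$
The difference is nonnegative because $H\subseteq G$.

Let $\xi$ indicate that $X(G)=1$ and that the one reached node lies outside $W$. If $\xi=1$, $s\in W$ and $u\in A$, then the difference equals $1$, since $R_H(u)\subseteq W$. Conditioning on $G$ gives $\mathbb E[\xi;u\in W]\ge\theta\Pr[X=1]$. Now apply (2). □

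### 5.2. A Large Separated Set

Fix $a$, and suppose Theorem 4.1 fails for every $C$. Take a sequence of counterexamples with $C\to\infty$, and put $M=\lfloor(d/\gamma)^{C/3}\rfloor$. Then $M\to\infty$ and $d/\gamma=M^{o(1)}$. All asymptotics below refer to this sequence.

Call a quantity in $[0,1]$ *substantial* if it is at least $M^{-o(1)}$. Call it *negligible* if it is eventually at most $M^{-c}$ for some fixed $c>0$. After passing to a subsequence, any given quantity is one or the other. In particular, $\rho_0=\gamma/4$ is substantial.

**Lemma 5.3.** *There is a set $Z$ of $M$ nodes with the following properties, where the $o(1)$ terms are uniform.*

- **(P1)** *$\rho(u,v)\ge\rho_0$ for all distinct $u,v\in Z$.*
- **(P2)** *$\bar\alpha_\beta:=\max_{u\in Z}\alpha_\beta(u)\le M^{o(1)}\beta^a$ for $1/M\le\beta\le1/2$.*
- **(P3)** *$\mathbb E\operatorname{wid}_G(Z)\le M^{1-a+o(1)}$. For $j\le M$, the expected width of $j$ independent uniform nodes of $Z$ is at most $M^{o(1)}j^{1-a}$.*

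*Proof.* The nodes whose $\gamma$-balls have mass below $M^{-3}$ have total mass above $\gamma$. Lemma 3.1 gives $\mathbb E_{u\sim\mathcal D}\alpha_\beta(u)\le4(4d\beta)^a$. Apply Markov's inequality at the $O(\log M)$ relevant powers of two. Since $\alpha_\beta$ increases with $\beta$, discarding mass $\gamma/2$ ensures (P2) for all remaining nodes.

Group those nodes by $\Pr[u\to t]$ into intervals of length $\gamma/2$. Some group $Y$ has mass at least $\gamma^2/6$. Within $Y$ we have $|\rho(u,v)-\rho(v,u)|\le\gamma/2$.

Draw the $M$ nodes of $Z$ independently from $\mathcal D$ conditioned on $Y$. With probability at least $1-1/(M\mathcal D(Y))=1-o(1)$, all pairwise distances exceed $\gamma$. The nodes are then distinct and satisfy (P1).

Among $j'=\lceil8j/\mathcal D(Y)\rceil$ draws from $\mathcal D$, at least $j$ lie in $Y$ with probability at least $1/2$. So $j$ draws conditioned on $Y$ have expected width at most $2j'\omega_{\mathcal D}(j')\le M^{o(1)}j^{1-a}$. Thus the bounds in (P3) hold on average over $Z$. Markov's inequality, for $Z$ itself and for $O(\log M)$ geometrically spaced values of $j$, makes them all hold with probability at least $1/2$, at the cost of a factor $O(\log M)$. □

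### 5.3. Building Many Layers

Call a node of $Z$ *$b$-small* if its component contains at most $b$ nodes of $Z$. Let $\sigma_b$ be the number of $b$-small nodes. Property (P1) turns a weak bound on the mean of $\sigma_b$ into an exponential tail bound.

**Lemma 5.4.** *If $\mathbb E\sigma_b/M$ is negligible, then there is a fixed $c\in(0,1/2]$ such that, for large $M$ and all $x\ge1$,*
$$\Pr[\sigma_b\ge x]\le M\exp(-x/M^{1-c}).$$

*Proof.* Write $\sigma=\sigma_b$, and let $\sigma(U)$ be the same count for $Z\cap U$ in $G[U]$. Choose $c\le1/2$ with $\mathbb E\sigma/M\le\eta:=M^{-5c}$, and let $x_0=M^{1-c}$. For $0\le\lambda\le1/x_0$, define
$$\Psi=\mathbb E[\sigma e^{\lambda\sigma}]/M,\qquad w(G)=e^{\lambda\sigma}\,\mathbb I[\sigma\ge x_0],\qquad \delta=\rho_0x_0(x_0-1)/M^2.$$
We claim that
$$\mathbb Ew\le4\Psi^2/\delta^2.\tag{3}$$

Assume $\mathbb Ew>0$, and let $Q$ have density $w/\mathbb Ew$ with respect to $\mathcal G$. Adding edges cannot increase $w$. So under $Q$, given the states of any other edges, an edge $e$ is live with probability at most $p_e$.

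Draw $G\sim Q$. Independently, draw uniform nodes $s,z\in Z$ and the set $W=V\setminus B_{\tilde G}(t)$, where $\tilde G\sim\mathcal G$. If $s\in W$, grow a set $A$ from $s$ as follows. Reveal, one at a time, the unrevealed edges with tail in $A$ and head in $W$. Accept an edge if it is live. If it is not live, accept it by an independent coin, whose bias makes the overall conditional acceptance probability exactly $p_e$. Add the heads of accepted edges to $A$. Then $(W,A)$ has the same law as in Lemma 5.1, and no live edge of $G[W]$ leaves $A$.

For a fixed set $A$, define
$$\psi(A)=\mathbb E_{\mathcal G}\big[\sigma(V\setminus A)e^{\lambda\sigma(V\setminus A)}\big]/M.$$
On $\{s\in W\}$, the complement of our random $A$ is distributed as a residual set of a hybrid. Components inside a residual set are components of the whole graph. Therefore $\mathbb E_Q[\psi(A);s\in W]\le\Psi$.

By (P1), with probability at least $\delta$ the nodes $s,z$ are both $b$-small, $s\in W$, and $z\notin W$. Let $\mathcal E$ be this event together with $\psi(A)\le2\Psi/\delta$. By Markov's inequality, $\Pr_Q[\mathcal E]\ge\delta/2$.

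Now run the same procedure with $G\sim\mathcal G$, keeping the same coin biases and using bias zero on histories impossible under $Q$. This change of measure gives $(\delta/2)\mathbb Ew\le\mathbb E[w;\mathcal E]$. Passing to an induced subgraph can only shrink components. So on $\mathcal E$,
$$w\le\Big(e^{\lambda\sigma(A)}\,\mathbb I[s\text{ is $b$-small in }G[A]]\Big)\Big(e^{\lambda\sigma(V\setminus A)}\,\mathbb I[z\notin A\text{ is $b$-small in }G[V\setminus A]]\Big).$$

The exploration determines the first factor. Given the exploration, $G[V\setminus A]$ is fresh and $z$ is uniform, so the second factor has conditional mean $\psi(A)$.

The first factor is at most the same expression with $W$ in place of $A$, because the components of $G[A]$ are components of $G[W]$. Those in turn are components of the hybrid. Since $s$ is uniform, the first factor has mean at most $\Psi$. Hence $\mathbb E[w;\mathcal E]\le\Psi\cdot2\Psi/\delta$, which proves (3).

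Splitting $\Psi$ according to whether $\sigma<x_0$ now gives
$$\Psi\le e\eta+4\Psi^2/\delta^2.$$
Since $\eta/\delta^2\to0$, this excludes the value $\Psi=2e\eta$ for large $M$. The function $\Psi$ is continuous in $\lambda$ and is at most $\eta$ at $\lambda=0$. Thus $\Psi\le2e\eta\le1$ at $\lambda=1/x_0$, and Markov's inequality finishes the proof. □

Next we construct the stages of the exploration. A *layering* consists of fixed sets $W_0\subseteq\dots\subseteq W_k$ and nonempty sets $Z_i\subseteq Z\cap(W_i\setminus W_{i-1})$. Given a layering, choose independent uniform nodes $u_i\in Z_i$, and define
$$\Pi_i(G)=R_{G[W_i]}(\{u_1,\dots,u_i\}),\qquad U_i(G)=W_i\setminus\Pi_{i-1}(G),$$
with $\Pi_0=\emptyset$. The sets $\Pi_i$ increase with $i$, and $Z_i\subseteq U_i(G)$. Deleting edges from $G$ can only enlarge $U_i(G)$.

**Lemma 5.5.** *Along a subsequence, there is a layering with $k\ge M^{\Omega(1)}$ such that, for independent $G,G'\sim\mathcal G$ and every $i$,*
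$$\Pr\big[\operatorname{wid}_{G'[U_i(G)]}(Z_i)\le|Z_i|/2\big]\ge1/2.$$

*Proof.* We build a random layering from an independent graph $\tilde G$, conditioned on an event $\mathcal L$. We show that, given $\mathcal L$, all the width bounds hold with probability $1-o(1)$. Some outcome of the layering then has the required property.

**Case 1: many small components.** Suppose that for some fixed $\zeta>0$ and $b=M^{1-\zeta}$, the quantity $2\eta=\mathbb E\sigma_b/M$ is substantial along a subsequence. Let $j=\lfloor M^{\min(a,\zeta)/20}\rfloor$, and draw $j$ independent uniform nodes of $Z$.

With probability at least $\eta$, the graph $\tilde G$ has $\sigma_b\ge\eta M$. On this event, the following hold except with negligible probability.

- At least $\eta j/2$ draws are $b$-small, by Chebyshev's inequality.
- No two $b$-small draws share a component. The failure probability is at most $j^2b/M$.
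- The draws have width at most $j^{1-a/2}$, by (P3).
- Whenever three different draws satisfy $x'\in B(x'')\setminus B(x)$, that set contains at least $M/j^4$ nodes of $Z$. The failure probability is at most $1/j$.

By Dilworth's theorem, the draws then contain a chain of at least $\eta j^{a/2}/2$ nodes in distinct components. Taking every second node gives nested sets $B_{\tilde G}(\cdot)$, whose successive differences each contain at least $M/j^4$ nodes of $Z$.

Group these differences into $O(\log M)$ classes by size, and let $k=\lceil j^{a/3}\rceil$. For some fixed $h\ge M/j^4$, the following event $\mathcal L$ has substantial probability: at least $k$ of the differences contain between $h$ and $2h$ nodes of $Z$. Write $k$ such differences, in order, as $W_i\setminus W_i^-$. Here $W_i$ and $W_i^-$ are complements of backward sets of draws, $W_0=\emptyset$, and $W_{i-1}\subseteq W_i^-\subseteq W_i$. Put $Z_i=Z\cap(W_i\setminus W_i^-)$.

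Let $S$ contain each node of $Z$ independently with probability $q=2(\ln k)/h$. Choose $u_i$ uniformly from $S\cap Z_i$, or from $Z_i$ if that intersection is empty. This gives the right joint law of the $u_i$. With probability at least $1-1/k$, all of them lie in $S$. In that case $U_i(G)$ contains
$$U=W_i\setminus R_{G[W_i^-]}(S\cap W_i^-).$$
Enlarging $U$ cannot increase the width of $Z_i$, so it suffices to treat $U$.

Fix two of the $j$ draws by their indices, and call them $t$ and $t^-$. Without conditioning on $\mathcal L$, put $W=V\setminus B_{\tilde G}(t)$, $W^-=V\setminus B_{\tilde G}(t^-)$ and $Z'=Z\cap(W\setminus W^-)$, and define $U$ from $W,W^-$ as above. Let $\mathcal B$ be the event that
$$W^-\subseteq W,\qquad |Z'|\le2h,\qquad \operatorname{wid}_{G'[U]}(Z')>h/2.$$
This event does not depend on $S\cap Z'$. Therefore
$$\Pr[\mathcal B]\le(1-q)^{-2h}\Pr[\mathcal B,\ S\cap Z'=\emptyset]\le k^8\Pr[\mathcal B,\ S\cap Z'=\emptyset].$$
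On the last event, $U$ is a residual set of the hybrid at $\{t^-\}$. It is obtained by exploring backward from $t$ and then forward from $S\setminus B(t)$. By (1) and (P3), $\Pr[\mathcal B]\le k^8j^4M^{-a+o(1)}$.

Summing over the $j^2$ pairs gives at most $j^9M^{-a+o(1)}$, which is negligible. Since $\Pr[\mathcal L]$ is substantial, this case is complete.

**Case 2: few small components.** If Case 1 does not apply, then $\mathbb E\sigma_b/M$ is negligible for $b=M^{1-\zeta}$, for every fixed $\zeta>0$. Let $c_1$ be the constant of Lemma 5.4 for $\sigma_{\sqrt M}$. Put $\zeta=c_1/4$ and $b=M^{1-\zeta}$, and let $c_2$ be the constant for $\sigma_b$. Set $k=\lfloor M^{\min(\zeta,c_2)/10}\rfloor$. Then
$$\tau:=\Pr[\sigma_b\ge M/k^2]\le Me^{-k^8}.$$

Call a component *big* if it has more than $b$ nodes of $Z$. Let $q_l$ be the probability that there are at least $l$ big components, so that $q_1\ge1-\tau$. We first bound $q_k$ from below.

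Fix $1\le l<k$. With probability at least $q_l-q_{l+1}-\tau$, there are exactly $l$ big components and one of them has at least $M/(2k)$ nodes of $Z$. Order the components topologically, with edges pointing forward. Let $T,S\subseteq Z$ contain one representative of each big component before and after that one, respectively.

There are at most $(2M)^k$ pairs $(S,T)$. So for some fixed pair, the following event has probability at least $(2M)^{-k}(q_l-q_{l+1}-\tau)$: the explored set $B(T)\cup R(S)$ contains at least $l-1$ big components, and the residual set $U$ has at least $M/(2k)$ nodes of $Z$. The exploration determines this event and leaves $G[U]$ fresh.

By (P1), the expected fraction of ordered pairs from $Z\cap U$ that lie in different components of $G[U]$ is at least $\rho_0/2$. With probability at least $\rho_0/4$, this fraction is at least $\rho_0/4$. In that case at least $\rho_0M/(16k)>M/k^2$ nodes of $Z\cap U$ lie outside the component of $G[U]$ with the most nodes of $Z$. Then either $\sigma_b\ge M/k^2$, or $U$ contains two big components. Consequently,
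$$q_{l+1}+\tau\ge\frac{\rho_0}{4}(2M)^{-k}(q_l-q_{l+1}-\tau).$$
This gives $q_{l+1}\ge(\rho_0/8)(2M)^{-k}q_l-\tau$, and hence $q_k\ge\exp(-O(k^2\log M))$.

There are therefore fixed nodes $t_1,\dots,t_k\in Z$ for which the following event $\mathcal L$ has probability at least $e^{-k^3}$: in $\tilde G$ each $t_i$ lies in a big component, and $t_i\not\to t_l$ whenever $i<l$. Define
$$W_i=V\setminus B_{\tilde G}(\{t_{i+1},\dots,t_k\}),\qquad Z_i=Z\cap(W_i\setminus W_{i-1}).$$
On $\mathcal L$, the set $W_i\setminus W_{i-1}$ contains the component of $t_i$, so $|Z_i|>b$.

Fix $i$ and a set $S\subseteq Z$ of at most $k$ nodes. If $S\subseteq W_{i-1}$, then $U=W_i\setminus R_{G[W_{i-1}]}(S)$ is a residual set of the hybrid at $\{t_i,\dots,t_k\}$. It is obtained by exploring backward from $\{t_{i+1},\dots,t_k\}$ and forward from $S$. Also, $\operatorname{wid}(Z)\le\sigma_{\sqrt M}+\sqrt M$ in every graph. By (1) and Lemma 5.4,
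$$\Pr\big[S\subseteq W_{i-1},\ \operatorname{wid}_{G'[U]}(Z_i)>b/2\big]\le\Pr[\sigma_{\sqrt M}\ge b/4]\le M\exp(-M^{3\zeta}/4).$$
Sum over the at most $k(M+1)^k$ choices of $(i,S)$, and divide by $\Pr[\mathcal L]$. The result tends to zero, since $k\le M^{\zeta/10}$. □

### 5.4. The Contradiction

Fix the layering from Lemma 5.5. In stage $i$, reveal all edges of $G$ with tail in $\Pi_i(G)$. Let $\mathcal F_i$ record $u_1,\dots,u_k$ and the first $i$ stages. Define
$$\rho_i(u,v)=\mathbb E[g_G(u,v)\mid\mathcal F_{i-1}],$$
$$\Gamma_i(G)=\{(u,v)\in Z_i\times Z_i:\ u\ne v,\ u\to v\text{ in }G'[U_i(G)]\},$$
where $G'\sim\mathcal G$ is independent of $G$. Neither object depends on $u_i,\dots,u_k$. Deleting edges of $G$ can only enlarge $\Gamma_i(G)$.

A *$\kappa$-matching* in $\Gamma\subseteq Z_i\times Z_i$ is a function $y:\Gamma\to[0,\kappa]$ whose row sums and column sums are at most $1$. Its *size* is $|y|=\sum y(u,v)/|Z_i|$. Let $f_\kappa(\Gamma)$ be the largest size of a $\kappa$-matching. With $i$ uniform in $\{1,\dots,k\}$, put
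$$\Phi(\kappa)=\mathbb E f_\kappa(\Gamma_i(G)).$$
This function is nondecreasing. Matching each node to its successor in a smallest chain partition and applying Lemma 5.5 gives the first of the two bounds
$$\Phi(1)\ge1/4,\qquad\Phi(\kappa)\le\kappa M.\tag{4}$$
The second follows by counting pairs.

Set $\theta=k^{-a/8}$, which is negligible. The next lemma says that few matched pairs can still be far apart when their stage begins.

**Lemma 5.6.** *The quantity $\nu=\mathbb Ef_1(\Gamma_i(G)\cap\{\rho_i\ge\theta\})$ is negligible.*

*Proof.* Let $L_i=\{v\in Z_i\setminus\{u_i\}:\rho_i(u_i,v)\ge\theta\}$. Let $\phi_i$ be the probability, given $\mathcal F_{i-1}$, that $u_i$ reaches $L_i$ in $G[U_i(G)]$. This induced graph is fresh, so it has the same conditional law as $G'[U_i(G)]$. The size of a matching is at most the fraction of nonempty rows, and $u_i$ is a uniform row. Hence $\nu\le\frac1k\sum_i\mathbb E\phi_i$.

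Choose $l$ uniformly from $\{0,\dots,\lceil\log_2M\rceil\}$, and keep each node of $L_i$ independently with probability $2^{-l}$. For any nonempty subset of $L_i$, some value of $l$ keeps exactly one of its nodes with probability at least $1/(2e)$. So $u_i$ reaches exactly one kept node with conditional probability $\Omega(\phi_i/\log M)$.

Let $\Delta_i=\mathbb E[F\mid\mathcal F_i]-\mathbb E[F\mid\mathcal F_{i-1}]$. For a fixed kept set, the indicator $I$ that $u_i$ reaches it in $G[U_i(G)]$ is determined by $\mathcal F_i$. Thus
$$\operatorname{Cov}(F,I\mid\mathcal F_{i-1})=\mathbb E[\Delta_iI\mid\mathcal F_{i-1}]\le\mathbb E[|\Delta_i|\mid\mathcal F_{i-1}].$$

Apply Lemma 5.2 to the IC network obtained by conditioning on $\mathcal F_{i-1}$, and average. The conditional version of $\alpha_\beta(u_i)$ averages to at most $\bar\alpha_\beta$. We obtain
$$\mathbb E|\Delta_i|\ge\beta\big(\Omega(\theta\,\mathbb E\phi_i/\log M)-\bar\alpha_\beta\big).$$

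On the other hand, $\sum_i\mathbb E\Delta_i^2\le\operatorname{Var}F\le1$, so $\frac1k\sum_i\mathbb E|\Delta_i|\le k^{-1/2}$. Taking $\beta=k^{-1/4}$ and using (P2),
$$\nu\le O(\log M)\,\theta^{-1}\big(k^{-1/4}+M^{o(1)}k^{-a/4}\big)\le M^{o(1)}k^{-a/8}.\qquad\square$$

Lemma 5.1 will show that many matched pairs are nevertheless far apart in the completed graph. Since these pairs cannot be predicted from the earlier stages, averaging over them produces a matching with smaller entries.

**Lemma 5.7.** *If $\kappa\le1$ and $\Phi(\kappa)$ is substantial, then $\Phi(\kappa\sqrt\theta)$ is substantial.*

*Proof.* Let $y$ be a largest $\kappa$-matching in $\Gamma_i(G)$. Draw $\tilde G,s,t$ independently, and form $W,A,H$ as in Lemma 5.1. Let $y'=0$ if $s\notin W$, and otherwise let
$$y'(u,v)=y(u,v)\,\mathbb I\big[u\in A,\ v\notin W,\ \mathcal D(R_H(v)\setminus A)\ge\beta_2\big].$$

We bound the size of $y'$ in three steps. First, $W$ is independent of $y$, so by (P1) the part of $y$ with $u\in W$ and $v\notin W$ has expected size at least $\rho_0\Phi(\kappa)$. Second, apply (2) with parameter $\beta_1$ to each row $u$, taking $\xi=\sum_{v\notin W}y(u,v)\le1$. Third, Lemma 5.1 gives, for each $v\in Z_i$,
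$$\Pr[s\in W,\ v\notin A,\ \mathcal D(R_H(v)\setminus A)<\beta_2]\le\bar\alpha_{\beta_2},$$
and each column of $y$ has sum at most $1$. Together these give
$$\mathbb E|y'|\ge\beta_1\big(\rho_0\Phi(\kappa)-\bar\alpha_{\beta_1}\big)-\bar\alpha_{\beta_2}.$$

By (P2), we can choose a substantial $\beta_1$ with $\bar\alpha_{\beta_1}\le\rho_0\Phi(\kappa)/2$. We can then choose a substantial $\beta_2$ with $\bar\alpha_{\beta_2}\le\beta_1\rho_0\Phi(\kappa)/4$. With these choices, $\mathbb E|y'|$ is substantial.

Since $H\subseteq G$, we have $\Gamma_i(H)\supseteq\Gamma_i(G)$. On the support of $y'$ we have $R_H(u)\subseteq A$, and so $g_H(u,v)\ge\beta_2$. Thus $y'$ is a $\kappa$-matching in $\Gamma_i(H)\cap\{g_H\ge\beta_2\}$. By Lemma 5.1,
$$\mathbb Ef_\kappa\big(\Gamma_i(G)\cap\{g_G\ge\beta_2\}\big)\ge\mathbb E|y'|.\tag{5}$$

Take a matching that attains the maximum on the left of (5), and discard its entries with $\rho_i\ge\theta$. This loses expected size at most $\nu$. Let $\bar y$ be the conditional expectation of the remainder, given $i$, $\mathcal F_{i-1}$ and $G'$.

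These data determine $\Gamma_i(G)$. So $\bar y$ is supported on $\Gamma_i(G)$, and its row and column sums are at most $1$. Each nonzero entry has $\rho_i(u,v)<\theta$, and therefore
$$\bar y(u,v)\le\kappa\Pr[g_G(u,v)\ge\beta_2\mid\mathcal F_{i-1}]\le\kappa\theta/\beta_2\le\kappa\sqrt\theta$$
for large $M$. Hence $\Phi(\kappa\sqrt\theta)\ge\mathbb E|y'|-\nu$, which is substantial by Lemma 5.6. □

*Proof of Theorem 4.1.* Since $\theta$ is negligible, there is a fixed integer $l$ with $\theta^{l/2}\le M^{-2}$ for large $M$. Start from $\Phi(1)\ge1/4$ and apply Lemma 5.7 $l$ times. It follows that $\Phi(\theta^{l/2})$ is substantial. But (4) gives $\Phi(\theta^{l/2})\le1/M$. So the sequence of counterexamples cannot exist. □

## 6. Conclusion and Future Research

For independent cascades, polynomial learnability of opinions is decided by the width of random samples. Seeing the realized graph and having unlimited computation together save at most a polynomial number of samples.

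Several questions remain. The best relation between the informed and uninformed sample complexities lies somewhere between Proposition 4.1 and Theorem 4.2. Our necessary condition uses seeds that depend on the realized graph, and a characterization for seeds fixed in advance may need a smaller parameter. Finally, our proofs rely on independence of individual edges, and we do not know whether the equivalence extends to the triggering model.
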